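\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Minimax rates for Max-D-Sliced Wasserstein distances]{Minimax sample complexity of Max-D-Sliced Wasserstein distances under light and heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how well a distribution on $\R^d$ can be estimated when the loss is the largest sum of one-dimensional $p$-Wasserstein distances along $K$ orthonormal directions. The case $K=d$ is the Max-D-SW distance. For $p\ne2$, tails of order $z^{-\beta}$ with $p<\beta\neq2p$, and $n\ge K$ observations, we prove that the minimax error has order
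\[
K^{\max\{1/2,\,1-1/p\}}\,(K/n)^{\min\{1/(2p),\,1/p-1/\beta\}}.
\]
The empirical measure attains this rate, and the constants do not depend on $d$. For $p=1$ we also find the exact order at $\beta=2$, and for $p>2$ we find it under an arbitrary tail bound. For $p=2$ our bounds match up to a factor $\sqrt{\log(eK)}$. The main tool is an estimate for Gaussian averages of sums of ridge functions, obtained from products of characteristic functions.
\end{abstract}

\maketitle

\section{Introduction}
This paper asks how many observations are needed to approximate a distribution on $\R^d$ along all orthonormal systems at once. The loss is
\[
D_{p,K}(\mu,\nu)=\max_{v_1,\dots,v_K\text{ orthonormal}}\ \sum_{i=1}^K W_p(\mu^{v_i},\nu^{v_i}),
\]
where $W_p$ is the $p$-Wasserstein distance and $\mu^v$ is the image of $\mu$ under $x\mapsto v\cdot x$. It is a version of the Max-K-Sliced distance of Dai and Seljak \cite{DS}. The choice $K=1$ gives the Max-Sliced distance. The choice $K=d$ gives the Max-D-SW distance, which Martinez-Sermeno, Jaramillo and Van Horebeek \cite{MJV} use for multidimensional scaling (MDS) of heavy-tailed samples.\\

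\noindent\textit{Known bounds for the Max-D-Sliced Wasserstein distance}\\
Let $\hat\mu_n$ be the empirical measure of $n$ independent observations with law $\mu$, and put $\psi_\mu(z)=\mu[|x|>z]$. The main theorem of \cite{MJV} bounds $\E[D_{1,d}(\hat\mu_n,\mu)]$ by a multiple of
\[
d^{3/2}n^{-(\beta-1)/(2\beta-1)}\qquad\text{or}\qquad d^{3/2}n^{-1/2}\log n,
\]
according as $\psi_\mu$ decays like $z^{-\beta}$ with $\beta>2$ or exponentially. It contains no lower bound, and it does not cover $p>1$ or $\beta\le2$.\\

\noindent\textit{Comparison with Max-Sliced estimates}\\
More is known when $K=1$. Nietert, Sadhu, Goldfeld and Kato \cite{NSGK} obtained rates with explicit dependence on $d$, and Bartl and Mendelson \cite{BM} obtained sharp estimates for isotropic laws when $p=2$. Han, Rush and Wiesel \cite{HRW} bounded $\E[D_{p,1}^p]$ by $\sqrt{d/n}$, up to logarithms, under more than $2p$ moments. The closest work is that of Boedihardjo \cite{B}, whose bounds are free of the dimension. Together with $D_{p,K}\le KD_{p,1}$, they give the rate $Kn^{-1/2}$ for $p=1$ and $\beta>2$, and the rate $Kn^{-1/(2p)}$ for every $p$ under bounded support. For $p=2$, symmetric bounded laws and the symmetrized empirical measure, a linear change of variables in \cite[Theorem 1.4]{B} gives $K^{3/4}(\log n/n)^{1/4}$ when $n\ge K\log n$. Recently, Nguyen \cite[Theorem 3]{N} proved a bound of order $d/\sqrt n$, under bounded support, for a functional that dominates the sum of the squared $W_2$ distances along any orthonormal basis. He left open whether the factor $d$ is needed.\\

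\noindent\textit{The dependence on the number of directions}\\
Our contribution is to determine the dependence on $K$ jointly with the dependence on $n$ and on the tail. For $K=d\le n$, Theorems \ref{thm:main} and \ref{thm:critical} give the following minimax orders, where $L=\log(en/d)$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{|l|c|c|}
\hline
&\text{upper bound from \cite{B}}&\text{exact order}\\ \hline
p=1,\ \beta>2& d\,n^{-1/2}& d\,n^{-1/2}\\
p=1,\ \beta=2& & d\sqrt{L/n}+L\sqrt{d/n}\\
1\le p<2,\ p<\beta<2p& & d^{1/2}(d/n)^{1/p-1/\beta}\\
1<p<2,\ \beta>2p& d\,n^{-1/(2p)}\ \text{(bounded support)}& d^{1/2+1/(2p)}n^{-1/(2p)}\\
p>2,\ \beta>2p& d\,n^{-1/(2p)}\ \text{(bounded support)}& d^{1-1/(2p)}n^{-1/(2p)}\\
p>2,\ \beta=2p& & d^{1-1/(2p)}n^{-1/(2p)}L^{1/p}\\
p>2,\ p<\beta<2p& & d^{1-1/p}(d/n)^{1/p-1/\beta}\\ \hline
\end{array}
\]
The rows with $\beta>2p$ also hold for exponential tails and for bounded support. In the first row only the lower bound is new. For every $p>1$ the earlier bound improves by a power of $d$, and bounded support is no longer required. This includes $p=2$, where our upper and lower bounds differ by a factor $\sqrt{\log(ed)}$.\\

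\noindent\textit{Origin of the methods}\\
The gain comes from the fact that a point can have only a few large coordinates in an orthonormal system. To use this without losing a logarithm, we thin the directions at random and recover the surviving large coordinate from products of compactly supported characteristic functions. The idea is inspired by streaming algorithms, where sums $\sum_i g(y_i)$ are estimated by subsampling \cite{IW} and through characteristic functions \cite{PW}. Decompositions into dyadic cells and shells are standard for empirical Wasserstein distances \cite{DSS,FG}. The lower bounds use Assouad's method \cite{T}, together with Hadamard matrices, which play a similar role for neural networks in \cite{NLBLS}.\\

\noindent Section 2 collects the one-dimensional inequalities and the facts on empirical processes that we need. Section 3 derives the upper and lower bounds and gathers them in the main theorem. Section 4 treats the endpoint $p=1$, $\beta=2$ and the consequences for sample sizes. Section 5 lists the remaining gaps.

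\section{Preliminaries}
The letters $C,c$ denote positive constants that may change from line to line. They are universal unless a subscript or the text indicates otherwise.

\subsection{The Wasserstein distance on the line}
Let $\rho,\rho'$ be laws on $\R$ with finite $p$-th moments and distribution functions $F_\rho,F_{\rho'}$. We use the formula $W_p(\rho,\rho')^p=\int_0^1|F_\rho^{-1}(u)-F_{\rho'}^{-1}(u)|^p\,du$; see \cite{BL}.\\

\noindent\textit{An upper bound by test functions}\\
Let $\mathcal L_1$ be the class of one-Lipschitz functions on $\R$ that vanish at zero. Let $\mathcal D$ be the set of dyadic intervals $[k2^j,(k+1)2^j]$, with $j,k\in\Z$, that do not contain zero. For $I\in\mathcal D$, let $r_I(t)$ be the length of the part of $I$ that lies between $0$ and $t$. For $p>1$, define
\[
\mathcal L_p:=\Big\{\sum_{I\in\mathcal D}\eta_I|I|^{p-1}r_I\ ;\ \eta_I\in[-1,1]\Big\}.
\]
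Almost every $u\in\R$ lies in at most one $I\in\mathcal D$ of each length, and that length is at most $|u|$. Hence every $g\in\mathcal L_p$ satisfies $|g'(u)|\le C_p|u|^{p-1}$ almost everywhere, and $|g(t)|\le C_p|t|^p$. We claim that
\begin{equation}\label{eq:dual}
W_p(\rho,\rho')^p\le 8^p\sup_{g\in\mathcal L_p}\int g\,d(\rho-\rho').
\end{equation}

For $p=1$ this follows from Kantorovich--Rubinstein duality. Let $p>1$, and let $J_u$ be the closed segment between $F_\rho^{-1}(u)$ and $F_{\rho'}^{-1}(u)$. If $|J_u|>0$, then $J_u$ contains a dyadic interval of length at least $|J_u|/4$. That interval or one of its halves belongs to $\mathcal D$. Consequently
\[
W_p(\rho,\rho')^p\le8^p\sum_{I\in\mathcal D}|I|^p\,\big|\{u: I\subset J_u\}\big|.
\]
For $I=[a,b]$, the last set is the union of $U=\{u:F_\rho^{-1}(u)\le a,\ F_{\rho'}^{-1}(u)\ge b\}$ and the set $U'$ obtained by exchanging $\rho$ and $\rho'$. For every $t\in[a,b)$ we have $U\subset(F_{\rho'}(t),F_\rho(t)]$ and $U'\subset(F_\rho(t),F_{\rho'}(t)]$. So at most one of the two sets is nonempty, and integration over $t$ gives
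\[
|I|\,|U\cup U'|\le\Big|\int_I(F_\rho-F_{\rho'})\,dt\Big|=\Big|\int r_I\,d(\rho-\rho')\Big|.
\]
Choosing $\eta_I$ to be the sign of the last integral proves \eqref{eq:dual}.\\

\noindent\textit{A lower bound for separated atoms}\\
Distinct points $x,y$ of $\{0\}\cup\{2^k:k\in\Z\}$ satisfy $|x-y|^p\ge2^{-p-1}(x^p+y^p)$. Under any coupling of $\rho$ and $\rho'$, exactly one of the two variables equals $2^k$ with probability at least $|\rho\{2^k\}-\rho'\{2^k\}|$. Therefore, if both laws are carried by this set,
\begin{equation}\label{eq:sep}
W_p(\rho,\rho')^p\ge2^{-p-1}\sum_{k\in\Z}2^{kp}\big|\rho\{2^k\}-\rho'\{2^k\}\big|.
\end{equation}

\subsection{Empirical processes}
Fix $x_1,\dots,x_m\in\R^d$ and independent standard Gaussian variables $\gamma_1,\dots,\gamma_m$. The Gaussian average of a family $f=(f_\pi)_{\pi\in\Pi}$ of real functions is
\[
\G(f):=\E\Big[\sup_{\pi\in\Pi}\sum_{j=1}^m\gamma_jf_\pi(x_j)\Big].
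\]
It is nonnegative, subadditive and positively homogeneous in $f$. All suprema below can be restricted to countable subfamilies, so they are measurable. If $\hat\mu_n$ is the empirical measure of $\xi_1,\dots,\xi_n$ and the family has an integrable envelope, symmetrization \cite{VW} gives
\begin{equation}\label{eq:sym}
\E\Big[\sup_\pi\int f_\pi\,d(\hat\mu_n-\mu)\Big]\le\frac Cn\,\E[\G(f)],
\end{equation}
where $\G$ is computed at the points $\xi_1,\dots,\xi_n$. We quote two further results.

\begin{theorem}[Sudakov--Fernique; Theorem 2.2.3 in \cite{AT}]\label{thm:SF}
Let $X$ and $Y$ be Gaussian processes on a countable set, with $\E X_\pi=\E Y_\pi$ and $\E(X_\pi-X_{\pi'})^2\le\E(Y_\pi-Y_{\pi'})^2$ for all $\pi,\pi'$. Then $\E\sup X\le\E\sup Y$.
\end{theorem}

Let $f,f^1,\dots,f^r$ be families with the same index set, and let $a_k\ge0$. Comparison with $\sum_{j,k}a_k\gamma_{jk}f^k_\pi(x_j)$, where the $\gamma_{jk}$ are independent standard Gaussian variables, gives the contraction inequality (see \cite{BaM})
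\begin{equation}\label{eq:contr}
|f_\pi-f_{\pi'}|^2\le\sum_ka_k^2|f^k_\pi-f^k_{\pi'}|^2\ \text{ at all }x_j,\text{ for all }\pi,\pi'
\quad\Longrightarrow\quad \G(f)\le\sum_ka_k\G(f^k).
\end{equation}

\begin{theorem}[Lemma 2.5 in \cite{B}, for one-dimensional projections]\label{thm:B}
If $\mathcal B\subset\R^d$ is the unit ball of a norm and $0<\delta\le1$, then
\[
\E\sup_{v\in\mathcal B,\,g\in\mathcal L_1}\sum_{j=1}^m\gamma_jg(v\cdot x_j)
\le C\,\E\sup_{v\in\mathcal B}\sum_{j=1}^m\gamma_j\,v\cdot x_j
+\frac C{\sqrt\delta}\Big(m+\sup_{v\in\mathcal B}\sum_{j=1}^m|v\cdot x_j|^{2+2\delta}\Big)^{1/2}.
\]
\end{theorem}
In particular, the left side is at most $C\sqrt m$ when $\mathcal B$ is the Euclidean unit ball and all $|x_j|\le1$.

\section{Main contributions}
Fix $p\in[1,\infty)$ and integers $1\le K\le d$ and $n\ge1$. Let $\mathbb V_K$ be the set of orthonormal $K$-tuples in $\R^d$.

\begin{definition}
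A tail bound is a nonincreasing function $\psi:[0,\infty)\to[0,1]$ with $\int_0^\infty t^{p-1}\psi(t)\,dt<\infty$. Its minimax error and its empirical error are
\[
\mathcal M_n(\psi):=\inf_{\tilde\mu}\sup_{\psi_\mu\le\psi}\E[D_{p,K}(\tilde\mu,\mu)],\qquad
\mathcal E_n(\psi):=\sup_{\psi_\mu\le\psi}\E[D_{p,K}(\hat\mu_n,\mu)^p]^{1/p}.
\]
The infimum runs over all estimators based on $n$ independent observations from $\mu$, with values in the laws on $\R^d$ that have a finite $p$-th moment.
\end{definition}

Clearly $\mathcal M_n\le\mathcal E_n$. Both will be compared with
\begin{equation}\label{eq:Lambda}
\Lambda_r:=\Big(\int_0^\infty\big[t^p\phi(\psi(t))\big]^r\,\frac{dt}t\Big)^{1/r}\quad(r=1,2),
\qquad \phi(u):=\min\Big\{u,\sqrt{\frac{Ku}{n}}\Big\}.
\end{equation}
We set $a_p:=\max\{1/2,1-1/p\}$ and $b_p:=\max\{1-p/2,0\}$, so that $p-1+b_p=pa_p$. We also set $\Theta:=\log(eK)$ if $p=2$, and $\Theta:=1$ otherwise.\\

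\noindent\textit{Reduction to a Gaussian average}\\
Let $\mathcal F$ be the class of functions $f(x)=\sum_{i=1}^Kg_i(v_i\cdot x)$ with $(v_i)\in\mathbb V_K$ and $g_i\in\mathcal L_p$. H\"older's inequality and \eqref{eq:dual} give
\begin{equation}\label{eq:reduce}
K^{1-p}D_{p,K}(\hat\mu_n,\mu)^p\le\max_{\mathbb V_K}\sum_{i=1}^KW_p(\hat\mu_n^{v_i},\mu^{v_i})^p
\le8^p\sup_{f\in\mathcal F}\int f\,d(\hat\mu_n-\mu).
\end{equation}
Since $\sum_i(v_i\cdot x)^2\le|x|^2$, every $f\in\mathcal F$ satisfies
\begin{equation}\label{eq:env}
|f(x)|\le C_pK^{b_p}|x|^p.
\end{equation}
The central estimate is that, for any $x_1,\dots,x_m$ in the Euclidean unit ball,
\begin{equation}\label{eq:ball}
\G(\mathcal F)\le C_p\,\Theta\,K^{b_p}\sqrt{Km}.
\end{equation}
For $p=1$ this follows by applying Theorem \ref{thm:B} to each summand. The next four steps prove it for $p>1$. The points $x_j$ stay fixed during these steps.\\

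\noindent\textit{Characteristic functions}\\
Let $f$ be the family of real parts, or the family of imaginary parts, of the functions $x\mapsto\E[e^{\ii U\cdot x}]$, where $U$ ranges over the random vectors with $\E|U|^2\le R^2$. Then
\begin{equation}\label{eq:cf}
\G(f)\le R\sqrt m.
\end{equation}
Indeed, for $a>0$ and each realization of the $\gamma_j$,
\[
\sum_j\gamma_j\E_U[\cos(U\cdot x_j)]\le aR^2+\sup_{u\in\R^d}\Big(\sum_j\gamma_j\cos(u\cdot x_j)-a|u|^2\Big).
\]
By Theorem \ref{thm:SF}, the expected supremum does not decrease when $\cos(u\cdot x_j)$ is replaced by $u\cdot x_j$. It then equals $\E|\sum_j\gamma_jx_j|^2/(4a)\le m/(4a)$. Optimizing in $a$ gives \eqref{eq:cf}. The same argument applies to the sine.

We now construct the characteristic functions to which \eqref{eq:cf} will be applied. Let $q$ be the convolution of the standard Gaussian density with the probability density proportional to $\omega^{-4}\sin^4(\omega/8)$. It is even and has a finite variance $\sigma^2$. Moreover,
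\[
q(\omega)\ge c(1+|\omega|)^{-4}\int_{\omega-1}^{\omega+1}\sin^4(u/8)\,du\ge c(1+|\omega|)^{-4}.
\]
Its characteristic function $\theta$ is a positive multiple of $e^{-t^2/2}$ times the fourfold convolution of $\mathbf 1_{[-1/8,1/8]}$. Thus
\[
0\le\theta\le1,\qquad 1-\theta(t)\le\sigma^2t^2/2,\qquad\theta(t)=0\ \text{ for }|t|\ge1/2.
\]
Fix a smooth even function $\chi:\R\to[0,1]$ that equals one for $1\le|t|\le4$ and vanishes for $|t|\le1/2$ and for $|t|\ge5$. There is a real Schwartz function $q_1$ with
\[
\chi(t)=\int e^{\ii\omega t}q_1(\omega)\,d\omega,\qquad \ii t\chi(t)=-\int e^{\ii\omega t}q_1'(\omega)\,d\omega,
\]
and both $q_1$ and $q_1'$ have integral zero. Choose a universal $\kappa>0$ with $\kappa(|q_1|+|q_1'|)\le q$. Then
\begin{equation}\label{eq:factors}
\theta(t)+\kappa\alpha\chi(t)\quad(-1\le\alpha\le1)\qquad\text{and}\qquad\theta(t)+\ii\kappa t\chi(t)
\end{equation}
are characteristic functions of probability densities bounded by $2q$. These densities have second moments at most $2\sigma^2$.\\

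\noindent\textit{Isolating one direction}\\
For an integer $l\ge0$, let $\mathcal H_l$ consist of the one-Lipschitz functions that vanish outside $[1,4]$ and are affine on each dyadic interval of length $2^{-l}$. They are bounded by $3/2$. We expand them in the Faber--Schauder system of hat functions of height one. Level $0$ consists of the two hats of half-width $1$ centered at $2$ and $3$. For $1\le r\le l$, level $r$ consists of the $3\cdot2^{r-1}$ hats of half-width $2^{-r}$ centered at the odd multiples of $2^{-r}$ in $(1,4)$. Let $w_h$ be the half-width of the hat $h$. Every $g\in\mathcal H_l$ can be written as
\[
g=\sum_hw_hc_h(g)\,h,\qquad|c_h(g)|\le1.
\]
Indeed, the coefficients of level $0$ are $g(2)$ and $g(3)$, and the coefficient of any other hat, with center $t$, is $g(t)-\frac12(g(t-w_h)+g(t+w_h))$. We have $\sum_hw_h\le2(l+1)$ and $\sum_hh^2\le l+1$. By the Cauchy--Schwarz inequality, for $g,\tilde g\in\mathcal H_l$ and real numbers $A,\tilde A$,
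\begin{equation}\label{eq:FS}
\|Ag-\tilde A\tilde g\|_\infty^2\le(l+1)\sum_hw_h^2\,|Ac_h(g)-\tilde Ac_h(\tilde g)|^2.
\end{equation}

Fix $0<s<1$ and $J\subset\{1,\dots,K\}$. The families in this step and the next are indexed by $\pi=((v_i),(g_i))\in\mathbb V_K\times\mathcal H_l^K$, and we write $z_i=v_i\cdot x/s$. Define
\[
T_J(x):=\sum_{i\in J}g_i(z_i)\prod_{k\in J\setminus\{i\}}\theta(z_k).
\]
We will show that
\begin{equation}\label{eq:TJ}
\G(T_J)\le C(l+1)^{3/2}s^{-1}\sqrt{|J|m}.
\end{equation}
Consider the auxiliary families
\begin{align*}
A&:=\prod_{i\in J}\big(\theta(z_i)+\kappa\chi(z_i)\big),&
B&:=\prod_{i\in J}\big(\theta(z_i)+\tfrac\kappa2\chi(z_i)\big),\\
P&:=\operatorname{Im}\prod_{i\in J}\big(\theta(z_i)+\ii\kappa z_i\chi(z_i)\big),&
S_h&:=\prod_{i\in J}\big(\theta(z_i)+\kappa c_h(g_i)\chi(z_i)\big).
\end{align*}
By \eqref{eq:factors}, each product is the characteristic function, evaluated at $x$, of a vector $U=s^{-1}\sum_{i\in J}\omega_iv_i$ with independent $\omega_i$ and $\E|U|^2\le2\sigma^2|J|/s^2$. By \eqref{eq:cf}, each auxiliary family has Gaussian average at most $Cs^{-1}\sqrt{|J|m}$.

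We next show that $T_J$ is a Lipschitz function of these families. Let $N$ be the number of $i\in J$ with $|z_i|\ge1/2$. For those indices $\theta(z_i)=0$, and for the others $\chi(z_i)=g_i(z_i)=0$. It follows that $A\ge0$, that $B=2^{-N}A$, and that $T_J=0$ unless $N=1$. In particular $|T_J|\le3/2$. When $N=1$, write $z=z_i$ and $g=g_i$ for the single index counted by $N$. Since $\chi g=g$,
\[
\kappa T_J=Ag(z),\qquad P=Az,\qquad S_h=Ac_h(g).
\]
Compare two parameters at the same point $x$, and mark the quantities of the second one with a tilde. If neither $N$ nor $\tilde N$ equals one, then $T_J=\tilde T_J=0$. By symmetry, two cases remain.

Suppose that $N=1$ and $\tilde N\ne1$. Then $A-2B=0$ and $|\tilde A-2\tilde B|\ge\tilde A/2$. Hence $\tilde A\le2|A-\tilde A|+4|B-\tilde B|$, and
\[
\kappa|T_J-\tilde T_J|\le\tfrac32A\le\tfrac32\big(3|A-\tilde A|+4|B-\tilde B|\big).
\]

Suppose that $N=\tilde N=1$ and $A\ge\tilde A$. If $A=0$, then $T_J=\tilde T_J=0$. Otherwise $|z|\le5$, and
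\begin{align*}
\kappa|T_J-\tilde T_J|&\le\|Ag-\tilde A\tilde g\|_\infty+\tilde A|z-\tilde z|\\
&\le\|Ag-\tilde A\tilde g\|_\infty+|P-\tilde P|+5|A-\tilde A|.
\end{align*}

In view of \eqref{eq:FS}, in every case
\[
|T_J-\tilde T_J|^2\le C\Big(|A-\tilde A|^2+|B-\tilde B|^2+|P-\tilde P|^2+(l+1)\sum_hw_h^2|S_h-\tilde S_h|^2\Big).
\]
Now \eqref{eq:contr} and $\sum_hw_h\le2(l+1)$ give \eqref{eq:TJ}.\\

\noindent\textit{Random thinning of the directions}\\
Let $F_{s,l}$ be the family $x\mapsto\sum_{i=1}^Kg_i(v_i\cdot x/s)$, indexed by $\mathbb V_K\times\mathcal H_l^K$. We claim that, for every $s>0$,
\begin{equation}\label{eq:scale}
\G(F_{s,l})\le C(l+1)^{3/2}s^{-2}\sqrt{Km}.
\end{equation}
For $s\ge1$ the family vanishes on the unit ball, so let $s<1$. Put each index into $J$ independently with probability $\lambda=s^2/2$, and define
\[
\overline T:=\E_J[T_J],\qquad Q:=\prod_{i=1}^K\big(1-\lambda+\lambda\theta(z_i)\big).
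\]
Since $\theta(z_i)=0$ whenever $g_i(z_i)\neq0$, we have the identity
\begin{equation}\label{eq:identity}
\overline T=\sum_{i=1}^K\lambda g_i(z_i)\prod_{k\ne i}\big(1-\lambda+\lambda\theta(z_k)\big)=\frac\lambda{1-\lambda}\,Q\,F_{s,l}.
\end{equation}
The law of $J$ does not depend on $\pi$. So subadditivity, \eqref{eq:TJ} and $\E\sqrt{|J|}\le\sqrt{\lambda K}$ give $\G(\overline T)\le C(l+1)^{3/2}\sqrt{Km}$. The function $Q$ is the characteristic function of $s^{-1}\sum_{i\in J}\omega_iv_i$, where $J$ is random and the $\omega_i$ have density $q$. This vector has second moment $\sigma^2K/2$, so $\G(Q)\le C\sqrt{Km}$ by \eqref{eq:cf}.

On the unit ball $\sum_iz_i^2\le s^{-2}$. Using $1-u\ge e^{-2u}$ for $0\le u\le1/2$, we get
\[
1\ge Q\ge\exp\Big(-\lambda\sigma^2\sum_iz_i^2\Big)\ge e^{-\sigma^2/2}.
\]
The map $(a,b)\mapsto a/b$ is Lipschitz on $[-3/2,3/2]\times[e^{-\sigma^2/2},1]$. By \eqref{eq:identity}, $F_{s,l}$ is therefore a $Cs^{-2}$-Lipschitz function of $(\overline T,Q)$, and \eqref{eq:contr} proves \eqref{eq:scale}.\\

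\noindent\textit{Summation over scales}\\
Every $I\in\mathcal D$ lies in a unique interval $\pm[s,2s]$ with $s\in\{2^k:k\in\Z\}$, and has length $s2^{-l}$ for some $l\ge0$. Grouping the terms accordingly, each $g\in\mathcal L_p$ takes the form
\[
g(t)=\sum_{\pm}\sum_{s<1}\sum_{l\ge0}(s2^{-l})^{p-1}\,s\,u_{\pm,s,l}(\pm t/s),\qquad|t|\le1.
\]
Here each $u=u_{\pm,s,l}$ is one-Lipschitz and affine on the dyadic intervals of length $2^{-l}$. It vanishes on $(-\infty,1]$ and equals a constant $\alpha\in[-1,1]$ on $[2,\infty)$. The series converges uniformly in $g$ and $t$.

Let $\zeta(t)=\min\{(t-1)_+,1\}$ and $\zeta_0(t)=\zeta(t)-\zeta(t/2)$. Then
\[
u(t)=\big[u(t)-\alpha\zeta(t/2)\big]+\sum_{r\ge1}\alpha\zeta_0(t/2^r),
\]
where the bracket belongs to $\mathcal H_l$ and $\alpha\zeta_0\in\mathcal H_0$. Consider the family $x\mapsto\sum_isu_i(\pm v_i\cdot x/s)$, with $(v_i)\in\mathbb V_K$ and all $u_i$ of the type just described. By \eqref{eq:scale}, its Gaussian average is at most
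\[
s\,\G(F_{s,l})+s\sum_{r\ge1}\G(F_{2^rs,0})\le C(l+1)^{3/2}s^{-1}\sqrt{Km}.
\]
It is also at most $CK\sqrt m$, by Theorem \ref{thm:B}. Since $\sum_l2^{-l(p-1)}(l+1)^{3/2}<\infty$, we obtain
\[
\G(\mathcal F)\le C_p\sqrt{Km}\sum_{s<1}s^{p-1}\min\{\sqrt K,s^{-1}\}.
\]
The dyadic values $s\le K^{-1/2}$ contribute at most $C_pK^{1-p/2}$ to the sum. The other values contribute $\sum s^{p-2}$. This is at most $C_pK^{1-p/2}$ for $p<2$, at most $C\log(eK)$ for $p=2$, and at most $C_p$ for $p>2$. The proof of \eqref{eq:ball} is complete.\\

\noindent\textit{Unbounded distributions}\\
Let $\psi_\mu\le\psi$, and let $R_k=\{x:2^k<|x|\le2^{k+1}\}$ for $k\in\Z$. The class $\mathcal F$ is invariant under $f\mapsto2^{-p}f(2\,\cdot)$ and its inverse. Apply \eqref{eq:sym} to the functions $f\mathbf 1_{R_k}$, and then apply \eqref{eq:ball} to the observations that fall in $R_k$, divided by $2^{k+1}$. Their number has mean $n\mu(R_k)$, so
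\[
\E\Big[\sup_{f\in\mathcal F}\int_{R_k}f\,d(\hat\mu_n-\mu)\Big]\le C_p\Theta K^{b_p}2^{kp}\sqrt{K\mu(R_k)/n}.
\]
By \eqref{eq:env}, the same expectation is at most $C_pK^{b_p}2^{kp}\mu(R_k)$. Every $f\in\mathcal F$ vanishes at the origin, and $\mu(R_k)\le\psi(t)$ for $t\in[2^{k-1},2^k]$. Summing over $k$ gives
\begin{equation}\label{eq:upper}
\E\Big[\sup_{f\in\mathcal F}\int f\,d(\hat\mu_n-\mu)\Big]\le C_p\Theta K^{b_p}\sum_{k\in\Z}2^{kp}\phi(\mu(R_k))\le C_p\Theta K^{b_p}\Lambda_1.
\end{equation}
Together with \eqref{eq:reduce}, this shows that $\mathcal E_n(\psi)\le C_pK^{a_p}(\Theta\Lambda_1)^{1/p}$.\\

\noindent\textit{Distributions that are hard to distinguish}\\
We turn to the lower bounds. Put $u_k=\psi(2^k)-\psi(2^{k+1})$ and $y_k=2^{kp}\phi(u_k)$. We have $\psi(2^k)=\sum_{j\ge0}u_{k+j}$, and $\phi$ is continuous, nondecreasing and subadditive. Thus $t^p\phi(\psi(t))\le2^p\sum_{j\ge0}2^{-jp}y_{k+j}$ for $t\in[2^k,2^{k+1}]$. Minkowski's inequality gives
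\begin{equation}\label{eq:discrete}
\Lambda_r\le C_p\|y\|_r,\qquad r=1,2.
\end{equation}
We will bound $\mathcal M_n(\psi)$ from below in terms of $\|y\|_1$ and $\|y\|_2$. By monotone convergence, we may restrict $k$ to a finite nonempty set on which $u_k>0$.

Let $e_1,\dots,e_d$ be the standard basis. Given numbers $\alpha_k\in[0,1]$ and signs $\epsilon=(\epsilon_{ik})_{i\le K}$, define $\mu_\epsilon$ by
\[
\mu_\epsilon\{2^ke_i\}=\frac{3u_k+\epsilon_{ik}\alpha_k\phi(u_k)}{12K}\in\Big[\frac{u_k}{6K},\frac{u_k}{3K}\Big].
\]
The remaining mass, which is at least $2/3$, is placed at the origin. These laws are admissible, because $\psi_{\mu_\epsilon}(z)\le\sum_{2^k>z}u_k\le\psi(z)$.

Reversing $\epsilon_{ik}$ changes the mass of $2^ke_i$ by $\Delta_k=\alpha_k\phi(u_k)/(6K)$, and $\Delta_k^2/u_k\le\alpha_k^2/(36Kn)$. Suppose that $\epsilon'$ is obtained from $\epsilon$ by reversing $\epsilon_{ik}$ for one value of $i$ and all $k$ in a set $E$. Since $\sum_ku_k\le1$, the chi-square divergence between $\mu_{\epsilon'}$ and $\mu_\epsilon$ is at most
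\[
6K\sum_{k\in E}\frac{\Delta_k^2}{u_k}+\frac32\Big(\sum_{k\in E}\Delta_k\Big)^2
\le\Big(6K+\frac32\Big)\sum_{k\in E}\frac{\Delta_k^2}{u_k}\le\frac1{4n}\sum_{k\in E}\alpha_k^2.
\]
This divergence dominates the relative entropy. By Pinsker's inequality,
\begin{equation}\label{eq:TV}
\sum_{k\in E}\alpha_k^2\le1\quad\Longrightarrow\quad d_{\mathrm{TV}}(\mu_\epsilon^{\otimes n},\mu_{\epsilon'}^{\otimes n})\le\frac12.
\end{equation}

We use two subfamilies, each with independent uniform free signs. Given an estimator $\tilde\mu$, let $\mu_{\hat\epsilon}$ be a member of the subfamily that is nearest to it. The triangle inequality gives $D_{p,K}(\mu_{\hat\epsilon},\mu_\epsilon)\le2D_{p,K}(\tilde\mu,\mu_\epsilon)$. In both subfamilies \eqref{eq:TV} applies to the reversal of one free sign. Conditioning on the other signs, we see that $\hat\epsilon$ gets each free sign wrong with probability at least $1/4$.\\

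\noindent\textit{Testing along the coordinate directions}\\
Take $\alpha_k=1$ and let all the signs be free. Put $Y_i=\sum_ky_k\mathbf 1_{\{\hat\epsilon_{ik}\ne\epsilon_{ik}\}}$. The directions $e_1,\dots,e_K$ and \eqref{eq:sep} give
\[
D_{p,K}(\mu_{\hat\epsilon},\mu_\epsilon)\ge c_p\sum_{i=1}^K(Y_i/K)^{1/p}.
\]
Since $0\le Y_i\le\|y\|_1$ and $\E Y_i\ge\|y\|_1/4$, we have $\E[Y_i^{1/p}]\ge\|y\|_1^{1/p}/4$. Hence
\begin{equation}\label{eq:lower1}
\mathcal M_n(\psi)\ge c_pK^{1-1/p}\|y\|_1^{1/p}.
\end{equation}

\noindent\textit{Testing along Hadamard directions}\\
Now take $\alpha_k=y_k/\|y\|_2$ and $\epsilon_{ik}=\epsilon_i$, so that there are $K$ free signs. The expected number of wrong signs is at least $K/4$. So with probability at least $1/8$ there are at least $K/8$ of them. On this event there is a set $J$ on which $\hat\epsilon_i-\epsilon_i$ is a nonzero constant, and whose size $r\ge K/32$ is a power of two.

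A Hadamard matrix of order $r$ provides $r$ orthonormal vectors with entries $\pm r^{-1/2}$ on $J$ and zero elsewhere. They can be completed to an element of $\mathbb V_K$. For each such vector $v$, the laws of $\sqrt r\,|v\cdot x|$ under $\mu_{\hat\epsilon}$ and $\mu_\epsilon$ are carried by $\{0\}\cup\{2^k:k\in\Z\}$, and their masses at $2^k$ differ by $r\Delta_k$. Taking absolute values does not increase $W_p$, so \eqref{eq:sep} yields
\[
W_p(\mu_{\hat\epsilon}^v,\mu_\epsilon^v)^p\ge c_pr^{-p/2}\,\frac rK\sum_k\alpha_ky_k\ge c_pr^{-p/2}\|y\|_2.
\]
Taking $p$-th roots and summing over the $r$ vectors, we conclude that
\begin{equation}\label{eq:lower2}
\mathcal M_n(\psi)\ge c_pK^{1/2}\|y\|_2^{1/p}.
\end{equation}

\noindent\textit{Polynomial and exponential tails}\\
It remains to evaluate \eqref{eq:Lambda}. From now on, $\asymp$ denotes equality up to factors that depend only on $p$ and $\psi$. Put
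\[
\tau:=\min\{1,K/n\},\qquad L:=\log(e/\tau),
\]
so that $\phi(u)=\min\{u,\sqrt{\tau u}\}$ on $[0,1]$. If $\psi(z)=\min\{1,C_0(1+z)^{-\beta}\}$ with $\beta>p$, then
\[
t^p\phi(\psi(t))\asymp
\begin{cases}
\sqrt\tau\,t^p,&0<t\le1,\\
\sqrt\tau\,t^{p-\beta/2},&1\le t\le\tau^{-1/\beta},\\
t^{p-\beta},&t\ge\tau^{-1/\beta}.
\end{cases}
\]
Integration gives $\Lambda_r\asymp\tau^{\min\{1/2,\,1-p/\beta\}}$ if $\beta\ne2p$, and $\Lambda_r\asymp\sqrt\tau\,L^{1/r}$ if $\beta=2p$. If instead $\psi$ decays exponentially and is not almost everywhere zero, the inequalities $\sqrt\tau\,u\le\phi(u)\le\sqrt{\tau u}$ give $\Lambda_r\asymp\sqrt\tau$.

Combining these evaluations with \eqref{eq:upper}, \eqref{eq:discrete}, \eqref{eq:lower1} and \eqref{eq:lower2}, we have proved the main theorem.

\begin{theorem}\label{thm:main}
Let $p\ge1$, $1\le K\le d$ and $n\ge1$. For every tail bound $\psi$,
\[
c_p\Big(K^{1-1/p}\Lambda_1^{1/p}+K^{1/2}\Lambda_2^{1/p}\Big)\le\mathcal M_n(\psi)\le\mathcal E_n(\psi)\le C_pK^{a_p}(\Theta\Lambda_1)^{1/p},
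\]
where $a_p=\max\{1/2,1-1/p\}$, and $\Theta=1$ except that $\Theta=\log(eK)$ when $p=2$. In particular, the following hold.
\begin{enumerate}
\item[(i)] If $p>2$, both errors have order $K^{1-1/p}\Lambda_1^{1/p}$ for every tail bound, with constants depending only on $p$. If $p=2$, the same is true up to a factor $\sqrt{\log(eK)}$.
\item[(ii)] Let $p\neq2$. If $\psi(z)=\min\{1,C_0(1+z)^{-\beta}\}$ with $C_0>0$, $\beta>p$ and $\beta\ne2p$, then
\[
\mathcal M_n(\psi)\asymp\mathcal E_n(\psi)\asymp K^{a_p}\min\{1,K/n\}^{\min\{1/(2p),\,1/p-1/\beta\}}.
\]
\item[(iii)] Let $p\ne2$. If $\psi(z)\le C_0e^{-\delta z}$ for some $C_0,\delta>0$, and $\psi$ is not almost everywhere zero, then
\[
\mathcal M_n(\psi)\asymp\mathcal E_n(\psi)\asymp K^{a_p}\min\{1,K/n\}^{1/(2p)}.
\]
\end{enumerate}
Consequently, for $0<\varepsilon\le c_{p,\psi}K^{a_p}$, the number of observations that is necessary and sufficient for an expected error $\varepsilon$ has order
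\[
K\,(K^{a_p}/\varepsilon)^{\max\{2p,\ p\beta/(\beta-p)\}}\ \text{ in case (ii)},\qquad K\,(K^{a_p}/\varepsilon)^{2p}\ \text{ in case (iii)}.
\]
\end{theorem}

\begin{remark}
By \eqref{eq:reduce} and \eqref{eq:upper}, the argument also controls the sum of $p$-th powers used in \cite{DS,N}. For example, when $n\ge d$, the supremum over laws on the unit ball satisfies
\[
c\sqrt{d/n}\le\sup_\mu\E\Big[\max_{\mathbb V_d}\sum_{i=1}^dW_2(\hat\mu_n^{v_i},\mu^{v_i})^2\Big]\le C\log(ed)\sqrt{d/n}.
\]
For this quantity the factor $d$ from \cite{N} is therefore not needed. The question in \cite{N} is broader, since it involves non-orthogonal systems and two different laws.
\end{remark}

\section{Examples and applications}
\subsection{Heavy-tailed distributions at the endpoint $\beta=2$}
Let $p=1$, $n\ge K$ and $\psi(z)=\min\{1,C_0(1+z)^{-2}\}$. This is the boundary of the range treated in \cite{MJV}. Theorem \ref{thm:main} gives a lower bound of order $L\sqrt{K/n}+K\sqrt{L/n}$, and we now show that it is attained. In this subsection, constants may depend on $C_0$.

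Let $\psi_\mu\le\psi$, and split the integral in \eqref{eq:reduce} at $|x|=R$, where $R=\sqrt{n/K}$. By \eqref{eq:env}, the region $|x|>R$ contributes at most
\[
C\sqrt K\,\E\big[|\xi_1|\mathbf 1_{\{|\xi_1|>R\}}\big]\le C\sqrt K/R=CK/\sqrt n
\]
in expectation. By \eqref{eq:sym}, the other region contributes at most $Cn^{-1}\E[\G(\mathcal F)]$, where $\G$ is computed at the points $x_j=\xi_j\mathbf 1_{\{|\xi_j|\le R\}}$. Condition on these points and define
\[
M:=n+\sum_{j=1}^n|x_j|^2,\qquad\|v\|^2:=|v|^2+\frac KM\sum_{j=1}^n(v\cdot x_j)^2.
\]
For $(v_i)\in\mathbb V_K$ we have $\sum_i\|v_i\|^2\le2K$, and so $\sum_i\|v_i\|\le\sqrt2K$. The class $\mathcal L_1$ is invariant under $g\mapsto g(a\,\cdot)/a$ for $a>0$. Taking $a=\|v_i\|/\sqrt K$ in the $i$-th summand gives
\[
\G(\mathcal F)\le\sqrt{2K}\ \E\sup_{\|v\|\le1,\,g\in\mathcal L_1}\sum_{j=1}^n\gamma_j\,g\big(v\cdot\sqrt Kx_j\big).
\]
If $\|v\|\le1$, then $|v|\le1$, $|v\cdot\sqrt Kx_j|\le\sqrt n$ and $\sum_j(v\cdot\sqrt Kx_j)^2\le M$. With $\delta=1/\log(en)$ it follows that $\sum_j|v\cdot\sqrt Kx_j|^{2+2\delta}\le eM$. Theorem \ref{thm:B} therefore gives
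\[
\G(\mathcal F)\le C\sqrt K\Big(\sqrt{KM}+\sqrt{M\log(en)}\Big).
\]
Finally, $\E M\le n+n\int_0^R2t\psi(t)\,dt\le CnL$ and $\log(en)\le L+K$. The total expected error is thus at most $C\sqrt{KL(K+L)/n}$. This proves the following result, which completes the case $p=1$ for all $\beta>1$.

\begin{theorem}\label{thm:critical}
If $p=1$, $1\le K\le\min\{d,n\}$ and $\psi(z)=\min\{1,C_0(1+z)^{-2}\}$, then
\[
\mathcal M_n(\psi)\asymp\mathcal E_n(\psi)\asymp K\sqrt{\frac{\log(en/K)}n}+\sqrt{\frac Kn}\,\log(en/K).
\]
\end{theorem}

\subsection{Sample sizes for Max-D-SW and MDS}
In the setting of \cite{MJV}, namely $p=1$ and either $\beta>2$ or exponential tails, the sample complexity of Max-D-SW has order $d^2/\varepsilon^2$. That of the Max-Sliced distance has order $1/\varepsilon^2$. The remark after the main theorem of \cite{MJV} suggests that the two agree up to a universal constant. Theorem \ref{thm:main} shows that the constant must depend on $d$. A factor $d$ remains even if $D_{1,d}$ is divided by $\sqrt d$, which is the order of the diameter of the class.

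The input of MDS is a matrix of pairwise distances. If two laws $\mu,\nu$ obey the tail bound $\psi$, the triangle inequality gives
\[
\E\big|D_{p,K}(\hat\mu_n,\hat\nu_n)-D_{p,K}(\mu,\nu)\big|\le2\mathcal E_n(\psi).
\]
So the sample sizes in Theorem \ref{thm:main} suffice for each entry of that matrix. For $p=1$ this includes laws with infinite variance. Our lower bounds concern estimation of the laws, and we make no optimality claim for a single entry.

\section{Conclusion}
For $p=1$ and for every $p>2$, the minimax error in the Max-D-SW distance, and in each of its $K$-direction versions, is determined up to constants under all polynomial and exponential tails. The same holds for $1<p<2$ when $\beta\neq2p$. In all these cases the empirical measure is optimal. Two gaps remain within these tail classes. For $p=2$ our bounds differ by a factor $\sqrt{\log(eK)}$, because all scales between $K^{-1/2}$ and $1$ contribute equally to our estimate. For $1<p<2$ and $\beta=2p$ they differ by at most a factor $L^{1/(2p)}$. In both cases the dependence on $n$ is exact for each fixed $K$.

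\end{document}
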